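\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\RAT}{\mathsf{RAT}}
\newcommand{\TIGHT}{\mathsf{TIGHT}}
\newcommand{\PROP}{\mathsf{PROP}}
\newcommand{\FAITH}{\mathsf{FAITH}}

\title{Faithful Equilibrium and the Limits of Characterizations by Common Knowledge of Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Moses characterized three equilibrium refinements by common knowledge of rationality, using models with a common, independent, completely mixed nonstandard prior. In these models we let a notion of rationality be any condition relating a player's expected-utility preferences over her strategies to the lexicographic beliefs held about her play. We determine all the notions that can be common knowledge in every finite game and that yield the backward-induction outcome in perfect-information games with a unique subgame-perfect equilibrium. They form an interval. The weakest is Myerson's condition that a better strategy be infinitely more likely. The strongest adds the converse. It defines a refinement, \emph{faithful equilibrium}, which we show exists in every finite game and, with three players, can exclude an isolated proper equilibrium.
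\end{abstract}

\section{Introduction}

A central task of epistemic game theory is to explain solution concepts by what players know about one another's rationality. Halpern and Moses (2017) carried this out for perfect, quasi-perfect, and sequential equilibrium. Their three theorems use the same models and differ only in the notion of rationality that is common knowledge. They close by asking which other solution concepts can be obtained in this way. Rather than examining candidates one at a time, we treat the notion of rationality as the unknown and solve for it.

After recalling their models in Section~\ref{sec:review}, we define a \emph{notion of rationality} in Section~\ref{sec:main}. It is any relation between a player's expected-utility preferences over her own strategies and the beliefs held about which one she plays, provided that it does not depend on the particular infinitesimals used to represent them. We do not assume that it involves maximization. We make two demands. It should be possible for the notion to be common knowledge in every finite game. And in a perfect-information game with a unique subgame-perfect equilibrium, common knowledge of it should lead to the backward-induction outcome (cf.\ Aumann, 1995). Our main result, Theorem~\ref{thm:main}, is that a notion meets these demands if and only if it is implied by
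\begin{quote}
\emph{faithfulness}: one strategy is infinitely more likely than another if and only if it is strictly better,
\end{quote}
and implies the ``if'' half of this condition, which is Myerson's (1978) properness.

One part of this result is an existence theorem that can be stated without infinitesimals. Every finite game has a sequence of completely mixed profiles along which, for each player, the probability of a worse strategy relative to a better one tends to zero, while the ratios between equally good strategies stay bounded. In particular, every finite game has an equilibrium, and a sequence of trembles converging to it, against which the best responses are \emph{exactly} the strategies in the support of the equilibrium. This may be unexpected. If best responses are taken against the equilibrium itself, the same requirement defines quasi-strict equilibrium, which can fail to exist with three players (van Damme, 1991). Difficulties with believing in all and only the rational strategies are also familiar from Samuelson (1992) and Cubitt and Sugden (1994).

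In Section~\ref{sec:concepts} we turn to the resulting solution concepts. Different notions in the interval give different concepts, and proper equilibrium is the only one of them whose solution sets are always closed. We also treat notions that, like those of Halpern and Moses, ignore a player's own trembles, and find how far their notions of local rationality and rationality can be strengthened within this class. That section ends with a comparison with earlier work. In Section~\ref{sec:discussion} we show that no notion in our sense that can always be common knowledge implies iterated admissibility or Mertens stability, and we discuss the scope of the definition.

\section{A review of earlier results}\label{sec:review}

All games are finite and have real payoffs. The number of players is arbitrary and may be one. A \emph{normal field} $\IR^*$ is a proper elementary extension of the ordered field $\IR$. A nonprincipal ultrapower $\IR^{\mathbb N}/\mathcal U$ is an example. An element is \emph{finite} if its absolute value is below some real, and \emph{infinitesimal} if its absolute value is below every positive real. Every normal field has positive infinitesimals. We write $p\approx q$ if $p-q$ is infinitesimal, and $\st p$ for the real number infinitesimally close to a finite $p$. For $p,q>0$, we write $p\gg q$ if $q/p\approx0$. If neither $p\gg q$ nor $q\gg p$, we write $p\asymp q$ and say that $p$ and $q$ have the same \emph{order}.

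Let $\Gamma=(N,(S_i),(u_i))$ be a strategic-form game, and let $\vec x=(x_i)_{i\in N}$ be a completely mixed profile with probabilities in a normal field. Player $i$'s \emph{payoff vector} $v_i(\vec x)$ has entries $v_i(\vec x)(a)=u_i(a,\vec x_{-i})$ for $a\in S_i$. A \emph{model} of $\Gamma$ consists of a finite set of states, a pure profile at each state, and a prior for each player. It is \emph{compatible} with $\vec x$ if every prior induces on pure profiles the product distribution given by $\vec x$. Such a model always exists: take one state for each pure profile. Following Halpern and Moses, we call a property \emph{common knowledge} in a model if it holds at all states.

Halpern and Moses call $i$ rational if $\st x_i$ is a best response to $\vec x_{-i}$. For strategic-form games, their characterization of perfect equilibrium (Selten, 1975) amounts to part (a) of the following theorem.

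\begin{theorem}[Halpern, 2009; Halpern and Moses, 2017]\label{thm:known}
A real profile $\vec\sigma$ is
\begin{itemize}
\item[(a)] a perfect equilibrium iff $\vec\sigma=\st\vec x$ for a completely mixed $\vec x$ such that each $\sigma_i$ is supported on maximizers of $v_i(\vec x)$;
\item[(b)] a proper equilibrium iff $\vec\sigma=\st\vec x$ for a completely mixed $\vec x$ such that $v_i(\vec x)(a)>v_i(\vec x)(b)$ always implies $x_i(a)\gg x_i(b)$.
\end{itemize}
\end{theorem}

In both parts, a sequence of trembles gives $\vec x$ in an ultrapower, and $\vec x$ gives a sequence of trembles by elementary equivalence. Lexicographic versions are due to Blume, Brandenburger, and Dekel (1991b).

Now consider an extensive-form game with perfect recall, in which chance moves have positive probability, and a completely mixed behavioral profile $\vec x$. An action $a$ at an information set $I$ of player $i$ has two values, both computed conditional on $I$. Its \emph{local value} is $i$'s expected payoff if she plays $a$ and then follows $x_i$. Its \emph{continuation value} is her expected payoff if she plays $a$ and then continues optimally against $\vec x_{-i}$. Halpern and Moses show that the perfect equilibria are the profiles $\st\vec x$ for which \emph{local rationality} is common knowledge, meaning that at every $I$ the support of $\st x_i(I)$ maximizes local value. The quasi-perfect equilibria (van Damme, 1984) are those for which \emph{rationality} is common knowledge, meaning that $\st x_i$ is optimal conditional on every $I$. By backward induction on $i$'s information sets, this holds iff at every $I$ the support of $\st x_i(I)$ maximizes continuation value. Allowing an infinitesimal loss in either condition gives sequential equilibrium.

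\section{Characterizing the notions of rationality that yield backward induction}\label{sec:main}

A \emph{position} on a finite nonempty set $A$ is a pair $(v,x)$ of vectors indexed by $A$ over a normal field, where $v$ has finite entries and $x$ is a completely mixed distribution. In a model compatible with $\vec x$, player $i$'s position is $(v_i(\vec x),x_i)$. Two positions $(v,x)$ and $(v',x')$, possibly over different fields, are \emph{equivalent} if, after a relabeling of strategies,
\begin{itemize}
\item[(E1)] $c\cdot v-r$ and $c\cdot v'-r$ have the same sign for all $r\in\IR$ and all $c\in\IR^A$ whose entries sum to $0$;
\item[(E2)] $c\cdot x$ and $c\cdot x'$ have the same sign for all $c\in\IR^A$.
\end{itemize}
Signs take values in $\{-1,0,1\}$. Condition (E1) says that the player has the same preferences among real lotteries over her strategies, even when these come with real side payments. Condition (E2) says that an observer has the same preferences among real bets on her strategy. That is, $x$ and $x'$ represent the same lexicographic beliefs (Blume, Brandenburger, and Dekel, 1991a; Halpern, 2010).

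\begin{definition}\label{def:notion}
A \emph{notion of rationality} is a class $R$ of positions that is closed under equivalence. A player is \emph{$R$-rational} if her position is in $R$. We call $\vec x$ an \emph{$R$-profile} if $R$-rationality is common knowledge in the models compatible with $\vec x$, that is, if $(v_i(\vec x),x_i)\in R$ for all $i$. The solution concept \emph{characterized by $R$} is
\[
\Sol_R(\Gamma)=\{\st\vec x:\ \vec x\text{ is an $R$-profile of }\Gamma\}.
\]
\end{definition}

One could also let rationality at a state depend on the strategy played there. Since every strategy is played at some state, requiring such a condition at all states is again a condition on the position.

Rationality up to an infinitesimal loss is a notion in this sense. So are the following four, where the conditions are required for all $a,b\in A$:
\[
\begin{array}{ll@{\qquad}ll}
\RAT: & \st x(a)>0\Rightarrow v(a)=\max v, & \PROP: & v(a)>v(b)\Rightarrow x(a)\gg x(b),\\[3pt]
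\TIGHT: & \st x(a)>0\Leftrightarrow v(a)=\max v, & \FAITH: & v(a)>v(b)\Leftrightarrow x(a)\gg x(b).
\end{array}
\]
Both $\PROP$ and $\TIGHT$ contain $\FAITH$ and are contained in $\RAT$. By Theorem~\ref{thm:known}, $\RAT$ characterizes perfect equilibrium and $\PROP$ characterizes proper equilibrium. We call the elements of $\Sol_\FAITH(\Gamma)$ \emph{faithful equilibria}.

\begin{definition}
A notion $R$ is \emph{viable} if $\Sol_R(\Gamma)\neq\emptyset$ for every game $\Gamma$. It \emph{yields backward induction} if, whenever $\Gamma$ is the reduced strategic form of a perfect-information game with no chance moves and a unique subgame-perfect equilibrium, every element of $\Sol_R(\Gamma)$ gives probability $1$ to the terminal history of that equilibrium.
\end{definition}

Here the reduced strategic form identifies two strategies of a player if they differ only at nodes that her own moves rule out.

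\begin{theorem}\label{thm:main}
A notion of rationality $R$ is viable and yields backward induction iff
\[
\FAITH\subseteq R\subseteq\PROP.
\]
\end{theorem}

The proof occupies the rest of this section. We begin with the viability of $\FAITH$. The usual constructions of proper equilibria allow equally good strategies to get probabilities of different orders, so they do not suffice. We need a bound on the ratios between equally good strategies that stays fixed while the other ratios diverge.

\begin{theorem}\label{thm:exist}
Let $A_1,\dots,A_n$ be finite nonempty sets, let $\mathcal X$ be the set of profiles of real, completely mixed distributions on them, and let $v_i:\mathcal X\to\IR^{A_i}$ be continuous. There is a real $L\ge0$ such that, for every real $H$, some $\vec x\in\mathcal X$ satisfies, for all $i$ and all $a,b\in A_i$,
\begin{equation}\label{eq:sep}
\begin{aligned}
v_i(\vec x)(a)=v_i(\vec x)(b)&\ \Longrightarrow\ x_i(a)\le e^{L}x_i(b),\\
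v_i(\vec x)(a)>v_i(\vec x)(b)&\ \Longrightarrow\ x_i(a)\ge e^{H}x_i(b).
\end{aligned}
\end{equation}
Consequently, every finite game has a faithful equilibrium.
\end{theorem}

\begin{proof}
Call $\vec x$ \emph{$(L,H)$-separated} if it satisfies (\ref{eq:sep}). Let $D=\sum_i(|A_i|-1)$; we may assume $D\ge1$. If the first claim fails, then for each $L\ge0$ there is an $h(L)>0$ such that no profile is $(L,h(L))$-separated. Define increasing thresholds
\[
T_0=0,\qquad T_k=T_{k-1}+h(DT_{k-1})\quad(k=1,\dots,D).
\]

We work with logarithms. For $z\in\prod_i\IR^{A_i}$, let $\vec x(z)$ be the profile with $x_i(a)$ proportional to $e^{z_i(a)}$. For each $i$, sort the entries of $z_i$ in nondecreasing order, and call the differences between consecutive entries \emph{gaps}. List the gaps of all the players together as $g_1\le\dots\le g_D$. Each $g_k$ is a continuous function of $z$. For $g\ge0$, put
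\[
\psi_z(g)=\max_{1\le j\le D}\ \max\{0,\ \min(g,g_j)-T_j\}.
\]
This is continuous in $(z,g)$, and $\psi_z(0)=0$. If $g$ is a gap, then $g-T_D\le\psi_z(g)\le g$; for the first inequality take $j=D$.

Define $w(z)\in\prod_i\IR^{A_i}$ by shrinking each gap $g$ to $\psi_z(g)$. Explicitly, if $a_1,a_2,\dots$ lists $A_i$ in nondecreasing order of $z_i$, then
\[
w_i(a_1)=z_i(a_1),\qquad w_i(a_{l+1})=w_i(a_l)+\psi_z\bigl(z_i(a_{l+1})-z_i(a_l)\bigr).
\]
Since $\psi_z(0)=0$, this does not depend on how ties are broken. The map $w$ is continuous on each of the finitely many closed sets on which given listings are valid, so it is continuous. Every entry of $z-w(z)$ lies in $[0,DT_D]$. Hence
\[
z\ \longmapsto\ z-w(z)+\arctan v(\vec x(z)),
\]
with $\arctan$ applied entrywise, is continuous and bounded. By Brouwer's theorem it has a fixed point $z$. There $w(z)=\arctan v(\vec x(z))$, so $w_i$ and $v_i(\vec x(z))$ rank $A_i$ in the same way, ties included.

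Let $k$ be the least index with $g_k>T_k$, or $k=D+1$ if there is none. If $l<k$, then $g_l\le T_l\le T_{k-1}$. Moreover $\psi_z(g_l)=0$, because $g_j\le T_j$ for $j\le l$ and $g_l\le T_j$ for $j>l$. If $l\ge k$, then $g_l>T_k$ and $\psi_z(g_l)\ge g_k-T_k>0$.

Put $L=DT_{k-1}$. If $w_i(a)=w_i(b)$, then all the gaps between $a$ and $b$ are of the first kind, so $|z_i(a)-z_i(b)|\le L$. If $w_i(a)>w_i(b)$, then one of them is of the second kind, so $k\le D$ and $z_i(a)-z_i(b)>T_k\ge h(L)$. Thus $\vec x(z)$ is $(L,h(L))$-separated, a contradiction.

For the last claim, take the $v_i$ to be the payoff vectors of the game and choose an $(L,H)$-separated profile for each $H\in\mathbb N$. This sequence defines a completely mixed profile $\vec x$ over an ultrapower, and its payoffs are computed termwise. By (\ref{eq:sep}), $x_i(a)\asymp x_i(b)$ if $a$ and $b$ are equally good, and $x_i(a)\gg x_i(b)$ if $a$ is better. So $\vec x$ is a $\FAITH$-profile.
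\end{proof}

The next lemma is essentially known (van Damme, 1984; Kohlberg and Mertens, 1986). We include the short argument.

\begin{lemma}\label{lem:bi}
$\PROP$ yields backward induction.
\end{lemma}

\begin{proof}
Let $\vec x$ be a $\PROP$-profile. For a node $h$ of player $i$, let $S_i(h)$ be the set of her strategies that do not rule out $h$. Conditioning $x_i$ on these sets gives an equivalent behavioral strategy. We show by induction from the leaves that it takes the backward-induction action at $h$ with probability $\approx1$.

Let $s\in S_i(h)$ take another action at $h$. Let $s'\in S_i(h)$ follow backward induction at and below $h$ and agree with $s$ elsewhere. The payoff of $s'$ minus that of $s$ is the positive probability that the others allow $h$, times the payoff difference conditional on $h$. Since the subgame-perfect equilibrium is unique, the backward-induction action at $h$ is strictly best. By the induction hypothesis, the conditional difference therefore has positive standard part. Hence $x_i(s')\gg x_i(s)$, as required.
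\end{proof}

For the converse direction of Theorem~\ref{thm:main}, we must reproduce arbitrary positions in games with real payoffs. We use a variant of the standard decomposition of a nonstandard probability into lexicographic levels (see Halpern, 2010).

\begin{lemma}\label{lem:basis}
Let $W$ be a finite-dimensional real subspace of $\IR^*$. Any positive elements of $W$ of distinct orders can be included in a basis $\lambda_0\gg\dots\gg\lambda_d>0$ of $W$.
\end{lemma}

\begin{proof}
A nontrivial real combination of positive elements of decreasing orders has the sign of its first nonzero coefficient. So such elements are linearly independent, and the given ones lie in a maximal, finite family $\Lambda\subseteq W$ of this kind. Suppose that $w\in W$ is outside the span of $\Lambda$. By maximality, $|w|\asymp\lambda$ for some $\lambda\in\Lambda$. Then $w-\st(w/\lambda)\lambda$ is also outside the span, and has smaller order. This can be repeated indefinitely, which is impossible since $\Lambda$ is finite.
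\end{proof}

Let $z$ be a vector with finite entries. Apply the lemma to the span of $1$ and the entries of $z$, including $1$ in the basis. Then $\lambda_0=1$, and there are real vectors $e_k$ such that $z$ is the value of
\begin{equation}\label{eq:exp}
Z(s)=e_0+\sum_{k=1}^d s_1\cdots s_k\,e_k
\end{equation}
at $s_k=\lambda_k/\lambda_{k-1}$. We call $Z$ an \emph{expansion} of $z$. For \emph{any} positive infinitesimals $s_1,\dots,s_d$ in any normal field, and all real $c$ and $r$, the sign of $c\cdot Z(s)-r$ is that of $c\cdot z-r$, since both are determined by the first nonzero coefficient.

A \emph{binary} player has strategies $0$ and $1$, and we name him by his probability of playing $1$. His \emph{gain} is the payoff of $1$ minus that of $0$. Any real polynomial that is affine in each of the other players' mixed strategies can serve as a gain, or as the payoff of a strategy. A \emph{trembler} is a binary player with gain $-1$. A position on two strategies is \emph{strict} if one strategy is better, by an \emph{advantage} $w>0$, and the other has infinitesimal probability. Up to equivalence, a strict position is determined by $\st w$ and the sign of $w-\st w$.

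\begin{lemma}\label{lem:strict}
If $R$ is viable and yields backward induction, then $R$ contains every strict position.
\end{lemma}

\begin{proof}
For real $\alpha\neq0$ and $\beta$, let $E(\alpha,\beta)$ be the following game. Player 1 stays out, with payoffs $(0,0)$, or enters. After entry, player 2 chooses \emph{good}, with payoffs $(\alpha,1)$, or \emph{bad}, with payoffs $(\beta,0)$. The subgame-perfect equilibrium is unique. Let $p$ be the probability of entry and $q$ that of \emph{bad}. Entry is worth $\alpha+(\beta-\alpha)q$ to player 1, and the advantage of \emph{good} for player 2 is $p$.

Fix a strict position with advantage $w$. Let $r=\st w$, and let $\theta$ be the sign of $w-r$. If $r>0$, take an $R$-profile of $E(r,r+\theta)$. Backward induction gives $p\approx1$ and $q\approx0$. So player 1's position is strict, with advantage $r+\theta q$, and is equivalent to the given one.

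If $r=0$, take an $R$-profile of $E(-1,-1)$. Then $p\approx0$, so player 2's position is equivalent to the given one provided that $q\approx0$. Suppose instead that $\st q>0$. Choose $\beta$ with $1+(\beta-1)\st q<0$, and use the same profile in $E(1,\beta)$. Player 2's position is unchanged. Player 1's position is strict with a noninfinitesimal advantage, so it is in $R$ by the first case. This gives an $R$-profile with $p\approx0$, although backward induction prescribes entry, a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
If $R$ is viable and yields backward induction, then $R\subseteq\PROP$.
\end{lemma}

\begin{proof}
Suppose that $(v,x)\in R$ is not in $\PROP$. Then there are $a,b\in A$ and a real $\kappa>0$ such that $\delta=v(a)-v(b)>0$ and $\kappa x(a)<x(b)$.

Consider the following tree. Player 1 either chooses some $c\in A\setminus\{a,b\}$ or \emph{continues}. If she continues, player 2 \emph{stops} or \emph{passes}. If he passes, player 1 chooses $a$ or $b$. Her reduced strategies can be identified with $A$. Call the endpoints of this tree \emph{exits}; they are labeled by $A\cup\{\mathrm{stop}\}$.

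We can make each exit $\ell$ worth any finite $P_\ell\in\IR^*$ to player 1. Attach to $\ell$ a new player who chooses \emph{good} or \emph{bad}. He gets $1$ if he is reached and chooses \emph{good}, and $0$ at every other terminal history. Player 1 gets $\st P_\ell$ after \emph{good}, and $\st P_\ell+\operatorname{sign}(P_\ell-\st P_\ell)$ after \emph{bad}. Let \emph{bad} have probability $|P_\ell-\st P_\ell|$, or any positive infinitesimal probability if $P_\ell$ is real. The new player's position is then strict.

Let player 1 play $x$, and let player 2 pass with probability $\pi$. Put $P_c=v(c)$ for $c\in A\setminus\{a,b\}$, and fix a real $K>1+\max v$. In each of the two cases below,
\[
(1-\pi)P_{\rm stop}+\pi P_a=v(a),\qquad(1-\pi)P_{\rm stop}+\pi P_b=v(b),
\]
so player 1's position is $(v,x)$.

If $\delta\approx0$, take $\pi=\delta$, $P_a=K$, $P_b=K-1$, and $P_{\rm stop}=(v(a)-\delta K)/(1-\delta)$. Give player 2 the payoff $\kappa$ after exit $a$, $-1$ after exit $b$, and $0$ otherwise. Passing is worth $\kappa x(a)-x(b)<0$ to him, so his position is strict. Backward induction uniquely prescribes \emph{good} everywhere, $a$, pass, and continue. But passing has infinitesimal probability.

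If $\st\delta>0$, take $\pi=1-t$ for a positive infinitesimal $t$, $P_{\rm stop}=K$, and $P_c=(v(c)-tK)/(1-t)$ for $c=a,b$. Give player 2 the negatives of the payoffs just used. His position is again strict. Backward induction now uniquely prescribes \emph{good} everywhere, $a$, stop, and continue. But stopping has infinitesimal probability.

In either case, Lemma~\ref{lem:strict} shows that we have an $R$-profile. Its standard part gives probability $0$ to the backward-induction history, a contradiction.
\end{proof}

The last step is to show that no faithful position can be dispensed with. Properness does not fix the ratios between the probabilities of different indifference classes. The game below therefore measures these ratios, takes roots of them to produce the intermediate orders that are needed, and adjusts the probabilities within each class accordingly.

\begin{lemma}\label{lem:force}
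For every $(v,x)\in\FAITH$ there is a game in which, at every $\PROP$-profile, the position of player 1 is equivalent to $(v,x)$.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_m$ be the indifference classes of $v$, from best to worst, and choose $r_j\in A_j$. By faithfulness, $x(r_1)\gg\dots\gg x(r_m)$, and $x(a)\asymp x(r_j)$ for $a\in A_j$. By Lemma~\ref{lem:basis}, the span of the entries of $x$ has a basis $\lambda_0\gg\dots\gg\lambda_d$ with $x(r_j)=\lambda_{k_j}$, where $0=k_1<\dots<k_m$. Put $k_{m+1}=d+1$ and write $x=\sum_k\lambda_ke_k$ with $e_k\in\IR^A$. Then:
\begin{itemize}
\item[(i)] $e_k(r_j)$ is $1$ if $k=k_j$ and $0$ otherwise;
\item[(ii)] for $a\in A_j$, the first nonzero $e_k(a)$ occurs at $k=k_j$ and is positive.
\end{itemize}
Let $V(t)$ be an expansion of $v$, and fix an odd integer $G>d$. Player 1 has strategy set $A$; we write $y$ for her mixed strategy. The other players are binary, and are as follows.
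\begin{itemize}
\item There is a trembler for each variable in $t$, and there are tremblers $q_{m,1},\dots,q_{m,G}$.
\item For $j<m$ and $0\le l\le G$, there are players $p_{j,l}$ and $c_{j,l}$. Abbreviate $q_{j,0}=2p_{j,0}-1$, and $q_{j,l}=4p_{j,l}-2$ for $l\ge1$. The gain of $p_{j,l}$ is $1-2c_{j,l}$. For $l\ge1$, the gain of $c_{j,l}$ is $q_{j,l}-q_{j,0}$. The gain of $c_{j,0}$ is $y(r_j)\,q_{j,1}\cdots q_{j,G}-y(r_{j+1})$.
\item For each $a\notin\{r_1,\dots,r_m\}$, there is a player $c_a$ with gain $y(a)-z(a)$, where
\[
z=\sum_{k=0}^d\lambda'_ke_k,\qquad
\lambda'_k=y(r_j)\prod_{l=1}^{k-k_j}q_{j,l}\quad\text{for }k_j\le k<k_{j+1}.
\]
\end{itemize}
Player 1 gets $V(t)(r_j)$ from $r_j$, and $V(t)(a)+1-2c_a$ from any other strategy $a$. All these expressions are affine in each opponent's mixed strategy, so they define a game.

Fix a $\PROP$-profile. The tremblers' probabilities are positive infinitesimals, so $V(t)$ and $v$ satisfy (E1). In particular they rank $A$ in the same way, and so $y(r_1)\gg\dots\gg y(r_m)$.

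Let $j<m$. If the gain of $c_{j,l}$ is positive, then $c_{j,l}\approx1$ and hence $p_{j,l}\approx0$. If it is negative, then $p_{j,l}\approx1$. For $l\ge1$, these cases give $q_{j,l}\approx-2$ and $q_{j,l}\approx2$, respectively. Since $|q_{j,0}|<1$, each contradicts the assumed sign. So $q_{j,l}=q_{j,0}$, and the gain of $c_{j,0}$ is $y(r_j)q_{j,0}^G-y(r_{j+1})$. If this is positive, then $q_{j,0}\approx-1$, which makes it negative because $G$ is odd. If it is negative, then $q_{j,0}\approx1$, which makes it positive. Therefore
\[
q_{j,0}^G=y(r_{j+1})/y(r_j),
\]
and $q_{j,0}$ is a positive infinitesimal. Since $G>d$, we obtain $\lambda'_0\gg\dots\gg\lambda'_d>0$. Hence $c\cdot z$ has the sign of $c\cdot x$ for all $c\in\IR^A$. By (i), $z(r_j)=y(r_j)$. By (ii), $z(a)$ is positive and $z(a)\asymp y(r_j)$ for $a\in A_j$.

Finally, let $a\in A_j\setminus\{r_j\}$, for any $j$. If $y(a)>z(a)$, then $c_a\approx1$, so $a$ is worse than $r_j$ and $y(a)\ll y(r_j)\asymp z(a)$. If $y(a)<z(a)$, then $c_a\approx0$, so $a$ is better than $r_j$ and $y(a)\gg y(r_j)\asymp z(a)$. Both are contradictions, so $y=z$. Now $y(a)\asymp y(r_j)$, so by properness $a$ and $r_j$ are equally good, and $c_a=1/2$. Player 1's position is thus $(V(t),z)$, which is equivalent to $(v,x)$.
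\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\FAITH\subseteq R\subseteq\PROP$, then $R$ is viable by Theorem~\ref{thm:exist} and yields backward induction by Lemma~\ref{lem:bi}. Conversely, suppose that $R$ has both properties. Then $R\subseteq\PROP$ by Lemma~\ref{lem:upper}. Given $(v,x)\in\FAITH$, the game of Lemma~\ref{lem:force} has an $R$-profile, which is a $\PROP$-profile. So $R$ contains a position equivalent to $(v,x)$, and hence contains $(v,x)$.
\end{proof}

In particular, faithfulness cannot be strengthened at all. For every notion $R\subsetneq\FAITH$, there is a game in which $R$-rationality cannot be common knowledge.

\section{Characterizing the resulting solution concepts}\label{sec:concepts}

To compare the two ends of the interval, we show how a proper position can be approximated by faithful ones.

\begin{lemma}\label{lem:approx}
Let $(v,x)\in\PROP$, let $X(s)$ be an expansion of $x$, and let $C\subseteq\IR^A$ be finite. There is a set $F$ of indices with the following property. Let $s_k$ be a real $\eta>0$ for $k\in F$, and a positive infinitesimal for $k\notin F$. For all small enough $\eta$, we have $(v,X(s))\in\FAITH$, and $c\cdot X(s)$ has the sign of $c\cdot x$ for all $c\in C$. Moreover, $\st X(s)\to\st x$ as $\eta\to0$.
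\end{lemma}

\begin{proof}
Write $X$ as in (\ref{eq:exp}). The entries of $e_0=\st x$ sum to $1$ and those of every other $e_k$ sum to $0$, so the entries of $X(s)$ sum to $1$. Let $c\in\IR^A$. If all $c\cdot e_k$ vanish, then $c\cdot X(s)=c\cdot x=0$. Otherwise, if $k$ is the least index with $c\cdot e_k\neq0$, then
\[
c\cdot X(s)=s_1\cdots s_k\,\bigl(c\cdot e_k+O(\eta)\bigr).
\]
This proves the claim about signs, for any $F$; the convergence is also clear. Let $o(a)$ be the least $k$ with $e_k(a)\ne0$. The same formula shows that, for small $\eta$, $X(s)(a)$ is positive and has the order of $s_1\cdots s_{o(a)}$.

Let $\alpha_j$ and $\beta_j$ be the least and greatest values of $o$ on the $j$th best indifference class of $v$. Properness gives $\beta_j<\alpha_{j+1}$. Let $F$ consist of the $k$ with $\alpha_j<k\le\beta_j$ for some $j$. For two strategies in one class, the products $s_1\cdots s_{o(a)}$ differ only by factors $\eta$. For a strategy in class $j$ and one in a better class, they differ by factors that include the infinitesimal $s_{\alpha_j}$. So the position is faithful.
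\end{proof}

\begin{theorem}\label{thm:closed}
Let $R$ and $R'$ be viable notions of rationality that yield backward induction.
\begin{itemize}
\item[(a)] $\Sol_R(\Gamma)\subseteq\Sol_{R'}(\Gamma)$ for all $\Gamma$ iff $R\subseteq R'$.
\item[(b)] $\Sol_R(\Gamma)$ is closed for all $\Gamma$ iff $R=\PROP$.
\end{itemize}
\end{theorem}

\begin{proof}
The ``if'' directions are immediate, since the set of proper equilibria is closed. By Theorem~\ref{thm:main}, $R$ and $R'$ lie between $\FAITH$ and $\PROP$.

Fix $(v,x)\in\PROP$, with expansions $V(t)$ and $X(s)$. For a set $F$ of indices, define a game $\Gamma_F$ as follows. Player 1 has mixed strategy $y$ on $A$ and payoff vector $V(t)$. Each $t_k$ is a trembler. Each $s_k$ is a binary player, with gain $0$ if $k\in F$ and $-1$ otherwise. For each $a\in A$, a binary player $c_a$ has gain $y(a)-X(s)(a)$. Let $\vec\sigma$ be the real profile with $y=\st x$, $s=0$, $t=0$, and all $c_a=1/2$.

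At a $\PROP$-profile with standard part $\vec\sigma$, every $c_a$ must have gain $0$. So player 1's position is $(V(t),X(s))$ with $s$ and $t$ positive infinitesimals, and this is equivalent to $(v,x)$. Thus
\begin{equation}\label{eq:detect}
\vec\sigma\in\Sol_R(\Gamma_F)\ \Longrightarrow\ (v,x)\in R.
\end{equation}
For $F=\emptyset$ the converse holds too. Take positive infinitesimals $s,t$, with $y=X(s)$ and all $c_a=1/2$; every player other than 1 then has a faithful position. The same equivalence holds for $R'$, and (a) follows.

For (b), take $F$ and $s$ as in Lemma~\ref{lem:approx}, with $t$ infinitesimal, $y=X(s)$, and all $c_a=1/2$. For small $\eta$ this is a $\FAITH$-profile of $\Gamma_F$, hence an $R$-profile. Its standard part tends to $\vec\sigma$ as $\eta\to0$. If $\Sol_R(\Gamma_F)$ is closed, it contains $\vec\sigma$, and (\ref{eq:detect}) gives $(v,x)\in R$.
\end{proof}

With more than two players, faithful and proper equilibrium differ by more than a passage to the closure.

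\begin{proposition}
In a two-player game, the proper equilibria are the closure of the faithful equilibria. There is a three-player game with exactly two Nash equilibria, both proper, of which only one is faithful.
\end{proposition}

\begin{proof}
With two players, the payoff difference between two strategies of one player is a real linear function of the other's mixed strategy. Given a $\PROP$-profile, apply Lemma~\ref{lem:approx} to each player, taking $C$ to consist of her opponent's payoff differences. Both rankings are preserved, so we get $\FAITH$-profiles whose standard parts converge to that of the given profile. Since the proper equilibria form a closed set containing the faithful ones, the first claim follows.

For the second, let player 1 have strategies $o,a,b$, with payoffs $0$, $p-t$, and $t-p$, and write $x$ for her mixed strategy. Here $t$ is a trembler, and $p$ is a binary player with gain $x(a)+x(b)-t$. In a Nash equilibrium $t=0$. If $p>0$, then player 1 plays $a$, and so $p=1$. If $p=0$, then his gain is at most $0$, so player 1 plays $o$. The equilibria, written as $(x,p,t)$, are therefore $(a,1,0)$ and $(o,0,0)$.

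The second is proper: take $p=t=3\varepsilon$ and $x(a)=x(b)=\varepsilon$ for a positive infinitesimal $\varepsilon$. It is not faithful, since the payoff of $o$ is always the average of those of $a$ and $b$, so $o$ is never strictly better than both. By Theorem~\ref{thm:exist}, the first is faithful, and hence proper.
\end{proof}

Properness and faithfulness restrict a player's own trembles, whereas the notions of Halpern and Moses do not. Call $R$ \emph{choice-based} if membership of $(v,x)$ depends only on $\st x$ and on the signs in (E1). For such notions, we obtain a parallel result with admissibility in place of backward induction. Call $R$ \emph{admissible} if no element of any $\Sol_R(\Gamma)$ gives positive probability to a strategy that is weakly dominated by a pure strategy.

\begin{lemma}\label{lem:adm}
If $R$ is viable and admissible, then $R\subseteq\RAT$ and $R$ contains every strict position.
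\end{lemma}

\begin{proof}
The game whose only player is a trembler shows that $R$ contains the strict position with advantage $1$. Suppose that $(v,x)\in R$, $v(a)>v(b)$, and $\st x(b)>0$. Let $V$ be an expansion of $v$, with coefficients $e_k$. Give player 1 the payoff vector $V(\eta t)$, where the $t_k$ are tremblers and $\eta>0$ is real. At pure profiles of the tremblers, the payoff of $a$ minus that of $b$ runs through the partial sums of $\sum_k\eta^k(e_k(a)-e_k(b))$. The first nonzero term is positive, so $a$ weakly dominates $b$ if $\eta$ is small. Yet $x$ together with positive infinitesimals $t$ is an $R$-profile, a contradiction. So $R\subseteq\RAT$.

Now let $(v,x)$ be strict, and take an $R$-profile of the corresponding game. Since $R\subseteq\RAT$, the $t_k$ and the probability of player 1's worse strategy are infinitesimal. Her position is therefore equivalent to $(v,x)$.
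\end{proof}

\begin{theorem}\label{thm:choice}
A choice-based notion $R$ is viable and admissible iff $\TIGHT\subseteq R\subseteq\RAT$. Among these notions, $\RAT$ is the only one whose solution sets are always closed.
\end{theorem}

\begin{proof}
$\TIGHT$ is viable because it contains $\FAITH$, and $\RAT$ is admissible because profiles are completely mixed. This gives sufficiency. Conversely, let $R$ be choice-based, viable, and admissible. Then $R\subseteq\RAT$ by Lemma~\ref{lem:adm}.

Let $(v,x)\in\TIGHT$, let $\sigma=\st x$, and let $B$ be the support of $\sigma$, which is the set of maximizers of $v$. Fix $r\in B$ and an expansion $V(t)$ of $v$, with the $t_k$ tremblers. Player 1, with mixed strategy $y$, gets $V(t)(a)+1-2c_a$ from $a\in B\setminus\{r\}$, and $V(t)(a)$ from any other $a$. Here $c_a$ is a binary player with gain $\sigma(r)y(a)-\sigma(a)y(r)$.

Take an $R$-profile. Strategies outside $B$ are worse than $r$, so they have infinitesimal probability. If $y(r)\approx0$, then $\st y(a)>0$ for some $a\in B\setminus\{r\}$. Then $c_a\approx1$ and $a$ is worse than $r$, which is impossible. So $\st y(r)>0$, and $r$ is a best response. A negative gain for $c_a$ would make $a$ better than $r$. A positive gain would make $a$ worse than $r$ while $\st y(a)>0$. Hence all these gains vanish, and $\st y=\sigma$. Every strategy in $B$ is then a best response, so all $c_a=1/2$. Thus $(V(t),y)\in R$. Since $R$ is choice-based, $(v,x)\in R$.

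The set of perfect equilibria is closed. Conversely, suppose that $R$ has closed solution sets, and let $(v,x)\in\RAT$. Consider the game consisting of player 1, with payoff vector $V(t)$, and the tremblers $t_k$. Since $\TIGHT\subseteq R$, its solutions include $(\sigma,0)$ whenever the support of $\sigma$ is the set of maximizers of $v$. By closedness they include $(\st x,0)$. Since $R$ is choice-based, $(v,x)\in R$.
\end{proof}

A notion $R$ can be imposed at every information set $I$ of an extensive-form game, by applying it to $x_i(I)$ together with the local values, or together with the continuation values. For $R=\RAT$, this gives local rationality and rationality, respectively. We can now say how far these can be strengthened.

\begin{corollary}
Let $R\subseteq\RAT$ be choice-based, and fix either local values or continuation values. Every finite game with perfect recall has a completely mixed behavioral profile satisfying $R$ at all information sets iff $\TIGHT\subseteq R$.

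In particular, every such game has a perfect equilibrium $\st\vec x$ whose support at each information set is exactly the set of actions of maximal local value at $\vec x$. It also has a quasi-perfect equilibrium with the same property for continuation values.
\end{corollary}

\begin{proof}
Both kinds of value are continuous on real completely mixed profiles. They are built from rational functions and finite maxima, so they are computed termwise in an ultrapower. Theorem~\ref{thm:exist}, with one set of actions for each information set, gives a profile satisfying $\FAITH$, and hence $\TIGHT$, everywhere.

Conversely, a strategic-form game is an extensive-form game with one information set per player, in which both kinds of value equal the payoff vector. So $R$ is viable. It is admissible since $R\subseteq\RAT$, and Theorem~\ref{thm:choice} applies. The last assertions follow from the characterizations recalled in Section~\ref{sec:review}.
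\end{proof}

The closest precedent for these results is the theorem of Norde, Potters, Reijnierse, and Vermeulen (1996), which builds on Peleg and Tijs (1996). They show that no strict refinement of Nash equilibrium is always nonempty, prescribes maximization in one-player games, and is consistent with fixing some players at their equilibrium strategies. The idea of embedding a given situation in a larger game where it cannot be avoided, used in Lemma~\ref{lem:force}, is theirs. Our auxiliary players resemble the arithmetic gadgets of Daskalakis, Goldberg, and Papadimitriou (2009). Definition~\ref{def:notion} can be read as a consistency requirement in which the other players are fixed together with their trembles. Refinements then become possible, and Theorem~\ref{thm:main} identifies those that yield backward induction. Axiomatizations of other kinds are given by Brandl and Brandt (2024) for Nash equilibrium, and by Govindan and Wilson (2012) for stable sets in generic two-player games.

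Lemma~\ref{lem:upper} is related to the work of Mailath, Samuelson, and Swinkels (1997), who characterize properness by the existence of a single sequence of trembles that supports quasi-perfection in every tree with the given strategic form. Our hypothesis concerns only outcomes in perfect-information games, but it applies across games.

As for Theorem~\ref{thm:exist}, Norde (1999) proved that two-player games have quasi-strict equilibria; see Hansen and Nie (2026) for recent work on their existence and complexity. As with faithful equilibria, these need not form a closed set. Other strengthenings of properness have been proposed by Garc\'{\i}a-Jurado and Prada S\'anchez (1990), in a note we know only at second hand, and by Milgrom and Mollner (2021). The latter compare the trembles of different players, so their condition is not a condition on one player's position. We know of no earlier existence theorem for faithfulness.

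\section{Discussion}\label{sec:discussion}

Halpern and Moses point out that the known characterizations of iterated admissibility need more than common knowledge of rationality, such as complete structures or an ``all I know'' operator. Within our framework, changing the notion of rationality cannot take the place of such devices. Neither can it produce strategic stability. Backward induction is not assumed here.

\begin{proposition}
No viable notion $R$ has the property that, in every game, the profiles in $\Sol_R$ use only strategies that survive iterated deletion of weakly dominated strategies. Nor does any viable notion have the property that these profiles always belong to Mertens-stable sets.
\end{proposition}

\begin{proof}
We use the following facts from Mertens (1989). A stable set is a nonempty connected set of perfect equilibria, and it contains a stable set of any game obtained by deleting a weakly dominated strategy. Either property thus makes $R$ admissible, so Lemma~\ref{lem:adm} applies.

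By viability in a one-player game, $R$ contains a position $(v,x)$ with $v=(2,1,0)$. Call the best strategy $o$, so that $x(o)\approx1$. Label the other two $a$ and $b$ so that $x(a)\le x(b)$. Add a trembler $t$ and a binary player $p$ whose gain is $0$, $1$, and $-2$ against $o$, $a$, and $b$, respectively. Add $4(p-t)$ to player 1's payoff from $a$.

If player 1 plays $x$ and $p=t$ is a positive infinitesimal, then her position is $(v,x)$ and the other two positions are strict. So $(o,0,0)\in\Sol_R$. Iterated deletion, however, removes $b$ and $t=1$, then $p=0$, and then $o$. This leaves $(a,1,0)$, which therefore lies in every stable set. It is a strict equilibrium, hence an isolated one, so $\{(a,1,0)\}$ is the only stable set.
\end{proof}

Our results concern models with a common, independent, completely mixed prior, and the necessity arguments use games with arbitrarily many players. Nothing is claimed about criteria such as maximin or minimax regret, which are not determined by expected payoffs.

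Both restrictions in Definition~\ref{def:notion} are needed for the lower bound in Theorem~\ref{thm:main}. If a criterion could inspect a player's whole payoff matrix, it could demand, in addition to properness, equal probabilities for strategies with identical rows. This can always be met, by merging such strategies into their uniform mixture, and it excludes some faithful profiles. If a criterion could distinguish equivalent positions, it could demand that a strict ranking be accompanied by probabilities proportional to $1,\varepsilon,\varepsilon^2,\dots$. This too can always be met together with properness, by restricting each player to mixtures of the permutations of that vector, as in Kohlberg and Mertens (1986). Neither demand can be expressed through the preferences in (E1) and (E2).

In sum, for notions that can be so expressed, existence and backward induction determine what common knowledge of rationality can deliver. It must exclude every equilibrium that is not proper, it must allow every equilibrium that is faithful, and both bounds are attained.

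\begin{thebibliography}{99}
\bibitem{A95} Aumann, R. J. (1995). Backward induction and common knowledge of rationality. \emph{Games and Economic Behavior} 8, 6--19.
\bibitem{BBDa} Blume, L., A. Brandenburger, and E. Dekel (1991a). Lexicographic probabilities and choice under uncertainty. \emph{Econometrica} 59, 61--79.
\bibitem{BBDb} Blume, L., A. Brandenburger, and E. Dekel (1991b). Lexicographic probabilities and equilibrium refinements. \emph{Econometrica} 59, 81--98.
\bibitem{BB} Brandl, F. and F. Brandt (2024). An axiomatic characterization of Nash equilibrium. \emph{Theoretical Economics} 19. arXiv:2307.03079.
\bibitem{CS} Cubitt, R. P. and R. Sugden (1994). Rationally justifiable play and the theory of non-cooperative games. \emph{Economic Journal} 104, 798--803.
\bibitem{DGP} Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009). The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39, 195--259.
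\bibitem{GP} Garc\'{\i}a-Jurado, I. and J. M. Prada S\'anchez (1990). A remark on Myerson's concept of proper equilibrium. \emph{Economics Letters} 33.
\bibitem{GW} Govindan, S. and R. Wilson (2012). Axiomatic equilibrium selection for generic two-player games. \emph{Econometrica} 80, 1639--1699.
\bibitem{H09} Halpern, J. Y. (2009). A nonstandard characterization of sequential equilibrium, perfect equilibrium, and proper equilibrium. \emph{International Journal of Game Theory} 38. Erratum in volume 46 (2017).
\bibitem{H10} Halpern, J. Y. (2010). Lexicographic probability, conditional probability, and nonstandard probability. \emph{Games and Economic Behavior} 68, 155--179.
\bibitem{HM} Halpern, J. Y. and Y. Moses (2017). Characterizing solution concepts in terms of common knowledge of rationality. \emph{International Journal of Game Theory} 46. arXiv:1605.01236.
\bibitem{HN} Hansen, K. A. and X. Nie (2026). On existence and computational complexity of quasi-strict equilibria. arXiv:2611.06350.
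\bibitem{KM} Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria. \emph{Econometrica} 54, 1003--1037.
\bibitem{MSS} Mailath, G. J., L. Samuelson, and J. M. Swinkels (1997). How proper is sequential equilibrium? \emph{Games and Economic Behavior} 18, 193--218.
\bibitem{M89} Mertens, J.-F. (1989). Stable equilibria---a reformulation, Part I. \emph{Mathematics of Operations Research} 14, 575--625.
\bibitem{MM} Milgrom, P. and J. Mollner (2021). Extended proper equilibrium. \emph{Journal of Economic Theory} 194, 105258.
\bibitem{My} Myerson, R. B. (1978). Refinements of the Nash equilibrium concept. \emph{International Journal of Game Theory} 7, 73--80.
\bibitem{N99} Norde, H. (1999). Bimatrix games have quasi-strict equilibria. \emph{Mathematical Programming} 85, 35--49.
\bibitem{NPRV} Norde, H., J. Potters, H. Reijnierse, and D. Vermeulen (1996). Equilibrium selection and consistency. \emph{Games and Economic Behavior} 12, 219--225.
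\bibitem{PT} Peleg, B. and S. Tijs (1996). The consistency principle for games in strategic form. \emph{International Journal of Game Theory} 25, 13--34.
\bibitem{Sa} Samuelson, L. (1992). Dominated strategies and common knowledge. \emph{Games and Economic Behavior} 4, 284--313.
\bibitem{Se} Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.
\bibitem{vD84} van Damme, E. (1984). A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. \emph{International Journal of Game Theory} 13, 1--13.
\bibitem{vD91} van Damme, E. (1991). \emph{Stability and Perfection of Nash Equilibria} (2nd ed.). Springer.
\end{thebibliography}

\end{document}
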